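# The Throughput Cost of Finite Memory in Common-Feedback ALOHA Control

Claude

*Autonomous unpublished manuscript*

*Abstract*—An unknown number $n$ of busy stations, $2\le n\le N$, share a collision channel with noiseless idle/success/collision feedback. All stations transmit with a probability that is one fixed function of the last $T$ feedback symbols. The largest long-run throughput that such a rule can guarantee is found in three regimes as $N\to\infty$. It tends to zero if $2^T\le \ln N/(4\ln\ln N)$. If $T/\log_2\ln N$ tends to a constant greater than one, the throughput tends to a limit above $0.066$, given by a capacity–cost function. If $\ln\ln N\ll T\le N$, it falls short of $1/e$ by $(1+o(1))(\ln\ln N+\frac12\ln T)/(\kappa T)$, where $\kappa=e\ln\frac{e}{e-2}$. The rules that attain the last bound store their estimate of $n$ in the positions of deliberate collisions.

## I. INTRODUCTION

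Slotted ALOHA carries nearly $1/e$ packets per slot when each of $n$ busy stations transmits with probability near $1/n$. If $n$ is unknown, this probability must be learned from the channel. Lam and Kleinrock [7] used a window of recent feedback. Hajek and van Loon [5] and Rivest [9] used recursions on the whole feedback history, which keep the stations in agreement if they begin in agreement. Chang, Jin, and Pettie [1] approached throughput $1/e$ without such agreement, for stations that leave after one success.

Stations that remain busy also need equal shares, so differences in their initial states must be forgotten. Hajek [4] achieved this by adding a restoring term to a stochastic approximation recursion, and he proved global stability of the limiting differential equation. Idle Sense [6] pursues the same aim by additive increase and multiplicative decrease. The numerical study in [4] shows that faster equalization costs throughput, and it asks for a strategy whose tuning hardly depends on the number of stations. We know of no earlier result that says how much of this cost is unavoidable.

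We determine the cost for strategies that use only the common feedback and forget completely in $T$ slots. A station that has listened for $T$ slots then behaves exactly like the others. No fixed $T$ serves all populations, but a memory of order $\ln\ln N$ serves all $2\le n\le N$. Whatever the stations know about $n$ must be present in every window of $T$ symbols that leads to a success. At the ideal traffic level the feedback of a large population is almost independent of $n$, so the stations have to give up throughput to keep $n$ written on the channel.

Several ideas are borrowed. Willard [14] showed that about $\log_2\log_2N$ slots are necessary and sufficient, on average, for a *first* success when the stations use a common probability. We use his binary search, but our subject is sustained throughput. Decision rules with a finite window, in which actions can serve as memory, go back to Robbins [10] and Smith and Pyke [12]; see [11] for recent work on bounded recall in online learning. The conflict between signaling and payoff is studied in [3]. Our constant $\kappa$ is a capacity per unit cost in the sense of Verdú [13], whose pulse-position code we adapt. The term $\frac12\ln T$ is Rissanen's description length for one real parameter [8].

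The model and the main result are given in Section II. Section III proves the bounds that hold for all rules, and Section IV constructs rules that attain them. Section V returns to stochastic approximation.

## II. CONTROL WITH FINITE MEMORY

There are $n\ge2$ stations, each of which always has a packet. The feedback $Z(k)$ is $0$, $1$, or $c$ according as slot $k$ is idle, successful, or a collision. Let $W(k)=(Z(k-T),\dots,Z(k-1))$.

A *rule of memory $T$* is a function $F:\{0,1,c\}^T\to[0,1]$. In slot $k$ the stations transmit independently, each with probability $F(W(k))$. The rule may depend on $N$ but not on $n$. It uses no slot counter, station identities, or private transmission histories.

The process $W$ is a finite Markov chain. Let $S_n(F,w)$ be the long-run average of $P(Z(k)=1)$ when $W(0)=w$, and define
$$S(T,N)=\sup_F\ \min_{2\le n\le N}\ \min_w\ S_n(F,w).$$
The minimum over $w$ requires the rule to recover from any past, including a change in $n$.

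Write $F(w)=1-e^{-x(w)}$ and call $G=nx\in[0,\infty]$ the *load*. For large $n$ the feedback distribution is close to
$$\pi(G)=(\pi_0,\pi_1,\pi_c)(G)=\big(e^{-G},\ Ge^{-G},\ 1-(1+G)e^{-G}\big).$$
Set
$$q=\pi_c(1)=1-2/e,\qquad \lambda=\ln(1/q)=1.3308\ldots,\qquad \kappa=e\lambda=3.6177\ldots.$$
Entropy $H$ and divergence $D$ are in nats. For a probability measure $\mu$ on $[0,\infty]$, let
$$I(\mu)=H\Big(\int\pi\,d\mu\Big)-\int H(\pi)\,d\mu,\qquad 
\Gamma(r)=\sup\Big\{\int\pi_1\,d\mu:\ I(\mu)\ge r\Big\}.$$

Since $I$ is concave, $\Gamma$ is concave and nonincreasing where the constraint is feasible. Put mass $0.18$ at $G=1$, and divide the rest between $0$ and $\infty$ so that idle slots and collisions are equally likely. This gives $I(\mu)=0.695\ldots>\ln2$. Hence $\Gamma$ is continuous on $(0,\ln2]$, and $\Gamma(\ln 2)\ge0.18/e>0.066$.

*Proposition 1:* Let $N\to\infty$, with $T=T(N)$.

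a) If $2^T\le \ln N/(4\ln\ln N)$, then $S(T,N)\to0$.

b) If $(\ln\ln N)/T\to r\in(0,\ln2)$, then $S(T,N)\to\Gamma(r)$.

c) If $(\ln\ln N)/T\to0$ and $T\le N$, then
$$S(T,N)=\frac1e-(1+o(1))\frac{L}{\kappa T},\qquad L=\ln\ln N+\tfrac12\ln T. \tag{2.1}$$

Part a) covers every limit $r>\ln2$. Thus the limiting throughput jumps from zero to more than $0.066$ as $T/\log_2\ln N$ passes one.

We first record some elementary bounds. Throughout, $C$ denotes absolute positive constants. The exact feedback distribution $p^n(G)$ has $p^n_0=e^{-G}$ and $p^n_1=n(e^{G/n}-1)e^{-G}$. Taylor's formula and $n\ge2$ give
$$0\le \Delta:=p^n_1-\pi_1=\pi_c-p^n_c\le \frac{G^2e^{-G/2}}{2n}\le\frac2n. \tag{2.2}$$
Since $p^n_1\le(1-1/n)^{n-1}$ and $p_1^n\le Ge^{-G/2}$,
$$p_1^n(G)\le\min\{1/2,\ 3e^{-|\ln G|}\}. \tag{2.3}$$
Finally, with $\phi(u)=\min\{u^2,1\}$,
$$\phi(u)/C\le 1/e-\pi_1(e^u)\le C\phi(u). \tag{2.4}$$

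## III. LIMITS ON THROUGHPUT

The throughput under a stationary distribution of $W$ is an average of the numbers $S_n(F,w)$. It therefore suffices to bound stationary throughputs.

*Lemma 1:* Let $a=\lfloor N^{1/(2^T+1)}\rfloor$. Then $S(T,N)\le3\cdot2^T/\sqrt a$.

*Proof:* We may assume $a\ge2$. Fix $F$, and let $\mathcal B$ be the set of the $2^T$ windows that contain no success. Each number $-\ln x(w)$ is at distance less than $\frac12\ln a$ from at most one of the points $j\ln a$, $1\le j\le 2^T+1$. So some $n=a^j\le N$ has $|\ln(nx(w))|\ge\frac12\ln a$ for all $w\in\mathcal B$.

Consider a stationary chain for this $n$, with throughput $s$. By (2.3), a given step leaves $\mathcal B$ with probability at most $3/\sqrt a$. The chain enters $\mathcal B$ whenever a success is followed by $T$ slots without one. By (2.3) again, a given step enters $\mathcal B$ with probability at least $s2^{-T}$. In stationarity the two probabilities are equal. ∎

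*Lemma 2:* In case b), $\limsup S(T,N)\le\Gamma(r)$.

*Proof:* Fix $0<r'<r$, $\eta>0$, and $K\ge1$. Given $F$, let $\mathcal W_n=\{w:|\ln(nx(w))|\le K\}$. Choose $M\ge(\ln N)/(CK)$ integers in $[\sqrt N,N]$ whose logarithms are more than $2K$ apart. Their sets $\mathcal W_n$ are disjoint, and $\ln M\ge(r-o(1))T$.

Let $\hat p(w)$ be the empirical distribution of the symbols of $w$, and put
$$Q(w)=(T+1)^{-2}e^{-TH(\hat p(w))}.$$
There are at most $(T+1)^2$ empirical distributions, and at most $e^{TH(\hat p)}$ words have a given one. Thus $\sum_wQ(w)\le1$, and one of the chosen $n$ has $Q(\mathcal W_n)\le1/M$. Consider a stationary chain for this $n$.

Let $V=(Z(1),\dots,Z(T))$. Let $G_1,\dots,G_T$ be the loads in these slots, and let $\mu$ be their empirical distribution. The loads are functions of $(W(1),V)$. The quantities
$$\hat p(V)-\frac1T\sum_kp^n(G_k),\qquad 
\frac1T\ln P(V\mid W(1))+\frac1T\sum_kH(p^n(G_k))$$
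are averages of martingale differences with bounded second moments. Both are therefore at most $T^{-1/3}$ in magnitude on an event $\mathcal E$ of probability $1-o(1)$. On $\mathcal E$, (2.2) and the uniform continuity of $H$ give
$$\hat p_1(V)\le\int\pi_1d\mu+o(1),\qquad P(V\mid W(1))\le Q(V)e^{T(I(\mu)+o(1))}.$$
The error terms are uniform in $F$.

Call a window $w$ *crowded* if $\hat p_1(w)>\Gamma(r')+\eta$. For large $N$, if $\mathcal E$ occurs and $V$ is crowded, then $I(\mu)<r'$. Summing over $V$ for each value of $W(1)$ yields
$$P(V\in\mathcal W_n,\ V\text{ crowded})\le o(1)+e^{T(r'+o(1))}/M=o(1).$$
By (2.3), the successes that follow crowded windows thus have rate at most $3e^{-K}+o(1)$.

Any $T+1$ consecutive slots contain at most $T(\Gamma(r')+\eta)+1$ of the other successes, as is seen from the window preceding the last of them. The throughput is therefore at most $\Gamma(r')+\eta+3e^{-K}+o(1)$. Let $K\to\infty$, $\eta\to0$, and $r'\to r$. ∎

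For case c) we need the exact rate at which throughput can be exchanged for information.

*Lemma 3:* For all $G\in[0,\infty]$ and $n\ge2$,
$$D(\pi(G)\,\|\,\pi(1))\le\kappa\,(1/e-\pi_1(G)), \tag{3.1}$$
$$D(p^n(G)\,\|\,\pi(1))\le\kappa\,(1/e-p^n_1(G))+C/n. \tag{3.2}$$
Equality holds in (3.1) at $G=\infty$.

*Proof:* Both sides of (3.1) vanish at $G=1$ and equal $\lambda$ at $G=\infty$. At $G=t$, the derivative of the right side is $(t-1)e^{-t}\kappa$. That of the left side is $(t-1)e^{-t}\rho(t)$, where
$$\rho(t)=t-\ln t+b(t),\qquad b(t)=\frac{t}{t-1}\ln\frac{\pi_c(t)}q .$$
Since $\pi_c'(s)/\pi_c(s)=s/(e^s-1-s)$, the number $b(t)$ is the average of $v(s)=s^3/(e^s-1-s)$ between $1$ and $t$, with weight $s^{-2}$. Now
$$\frac1{v(s)}\ge\frac1{2s}+\frac16+\frac s{24}+\frac{s^2}{120}\ge\frac1{2s}+\frac2{15}+\frac{3s}{40}>\frac12,$$
where we used $s^2\ge4s-4$. Hence $b\le2$ everywhere. The first inequality also gives $b\le3/2$ on $(0,1)$.

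Suppose $G<1$. We must show that the average of $\rho$ over $[G,1]$, with weight $(1-t)e^{-t}$, is at most $\kappa$. On this interval $\rho(t)\le t-\ln t+3/2$, which is decreasing. Its average over $[G,1]$ is therefore at most its average over $[0,1]$. The latter is $7/2<\kappa$, because
$$\int_0^1(1-t)e^{-t}dt=\frac1e,\qquad\int_0^1(t-\ln t)(1-t)e^{-t}dt=\frac2e .$$

Suppose $G>1$. On $(1,5/2]$ we have $\rho\le9/2-\ln(5/2)<3.59<\kappa$. For $t\ge5/2$,
$$\rho'(t)\ge1-\frac1t-\frac\lambda{(t-1)^2}\ge\frac35-\frac{4\lambda}9>0 .$$
So the left side of (3.1) minus the right side first decreases and then increases on $[1,\infty]$. It vanishes at both ends, which proves (3.1).

For (3.2), take $0<G<\infty$; the endpoints follow by continuity. The tangent inequality for the convex function $D(\cdot\,\|\,\pi(1))$ at $p^n(G)$ gives
$$D(p^n(G)\|\pi(1))\le D(\pi(G)\|\pi(1))+\Delta\,\big(1+\ln(1/p^n_c)\big).$$
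Dividing the stations into two groups of at least $n/3$ each shows that $p^n_c\ge(1-e^{-G/3})^2$. By (2.2) the last term is then at most $C/n$. Now apply (3.1) and (2.2). ∎

The next bound does not assume finite memory. It assumes only that a listener can learn $n$ approximately from $T$ slots.

*Proposition 2:* Let $2\le n_0<N$ be integers, let $\sigma\ge1/n_0$ and $0\le\gamma<1$, and fix $T$ consecutive slots. Suppose that in each slot the stations use a common probability, which may depend in any way on $n$, the time, and the past. Suppose that for every $n\in[n_0,N]$:

1) the mean throughput over the $T$ slots is at least $1/e-\delta$;
2) a fixed function of their $T$ feedback symbols is within $\sigma$ of $\ln n$ with probability at least $1-\gamma$.

Then
$$\kappa\,\delta\,T\ \ge\ (1-\gamma)\ln\frac{\ln(N/n_0)}{3\sigma}-\ln2-\frac{CT}{n_0}. \tag{3.3}$$

*Proof:* Let $n_{j+1}$ be the least integer exceeding $n_je^{2\sigma}$. Successive logarithms differ by more than $2\sigma$ and at most $3\sigma$. So $M\ge\ln(N/n_0)/(3\sigma)$ of these integers lie in $[n_0,N]$. Let $n$ be uniform on them, and let $V$ be the feedback in the $T$ slots, with distribution $P_n$ given $n$.

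By 2), $V$ determines $n$ with error probability at most $\gamma$. Fano's inequality gives $I(n;V)\ge(1-\gamma)\ln M-\ln2$.

On the other hand, $I(n;V)$ is at most the average of $D(P_n\|\pi(1)^{\otimes T})$. By convexity, the chain rule, (3.2), and 1),
$$D(P_n\|\pi(1)^{\otimes T})\le\sum_kE\,D(p^n(G_k)\|\pi(1))\le T(\kappa\delta+C/n_0).\qquad∎$$

*Lemma 4:* In case c), $1/e-S(T,N)\ge(1-o(1))L/(\kappa T)$.

*Proof:* Let $\epsilon=L/T$, which tends to zero. Suppose $F$ guarantees throughput $1/e-\delta$. We may assume $\delta\le\epsilon$. Put $n_0=\lfloor T/2\rfloor$ and $\sigma=\sqrt\epsilon\,\ln(1/\epsilon)$, and take a stationary chain for each $n\in[n_0,N]$.

By (2.2) and (2.4), $E\phi(\ln(nx(W)))\le C\epsilon$. Hence $-\ln x(W)$ is within $\sigma$ of $\ln n$ except with probability $C/\ln^2(1/\epsilon)=o(1)$. Proposition 2 applies with $\gamma=o(1)$, and
$$\ln\frac{\ln(N/n_0)}{3\sigma}\ge\ln\ln\frac{2N}T+\frac12\ln T-\frac12\ln L-\ln\ln\frac1\epsilon-\ln 3 .$$
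Treating $N\ge T^2$ and $T\le N<T^2$ separately shows that $\ln\ln(2N/T)\ge\ln\ln N-O(\ln\ln T)$. The right side is therefore at least $(1-o(1))L$. ∎

## IV. EXAMPLES THAT ATTAIN THE LIMITS

Transmission probability $0$ makes a slot idle, and probability $1$ makes it a collision. We call such slots *forced*. The stations can use them to write on the channel without error.

A slot is *free at $\theta$* if $x=e^{-\theta}$. Its load is $e^u$, where $u=\ln n-\theta$. Let $[\,\cdot\,]$ denote projection onto $[-1,1]$. If a fraction $\hat p$ of $g$ such slots are idle, define $\hat u=[\ln\ln(1/\hat p)]$. This is a Lipschitz function of $\hat p$, and it equals $[u]$ when $\hat p$ equals its mean $\exp(-e^u)$. Hence, using Hoeffding's inequality for the second bound,
$$E(\hat u-[u])^2\le C/g,\qquad P(|\hat u-[u]|>a)\le2e^{-a^2g/C}. \tag{4.1}$$

Both rules keep time by runs of idle slots. Given an integer $h$, a slot is a *mark* if it and the $h$ slots before it are idle. The *age* of slot $k$ is its distance from the latest mark visible in $W(k)$. If no mark is visible, the slot is forced idle. A *cycle* consists of the slots after one mark, up to and including the next. Any quantity that cannot be read from the window, because the data are missing or malformed, is taken to be zero. Each rule is thus defined on all windows.

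*Example 1—Recording by Deliberate Collisions:* Assume case c), and fix an integer $\ell\ge8$. The estimate $\theta$ lies in the grid
$$\{j/\sqrt T:\ 0\le j\le\lceil\sqrt T\ln N\rceil\}.$$
We write $j$ in base $B=\lfloor q^{-\ell}\rfloor$. This takes $J=L/\ln B+O(1)$ digits. Set
$$R=JB\ell,\quad h=\lceil\ln T-\tfrac12\ln\ln T\rceil,\quad A_1=\lfloor(1-2/\ell)T\rfloor,\quad A_2=\lfloor(1-1/\ell)T\rfloor .$$
Then $R=o(T)$, and $K:=Te^{-h}$ is of order $\sqrt{\ln T}$. In each slot the first applicable instruction below is used.

1) If the age is at most $A_1$ and the preceding $h$ slots were idle, force a collision. This always happens at age 1.

2) Ages $2,\dots,R+1$ form the *record* of $\theta$. It has one field per digit, and each field has $B$ cells of $\ell$ slots, numbered from zero. To write the digit $d$, force collisions throughout cell $d$. In each earlier cell of that field, force the last slot idle if the first $\ell-1$ were collisions. All other slots of the record are free at $\theta$.

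3) Ages $R+2,\dots,A_2$ are free at the value $\theta$ read from the record. Each digit is read as the number of the first cell in its field that consists entirely of collisions.

4) Beyond age $A_2$, force idle slots.

The value written in the next cycle is the grid point nearest to $\theta+\hat u$. Here $\hat u$ is computed from the first $\lfloor T/4\rfloor$ slots governed by instruction 3). For large $T$ these occur before age $A_1$, since instruction 1) applies at most once in any $h+1$ slots.

*Lemma 5:* In case c), $1/e-S(T,N)\le(1+o(1))L/(\kappa T)$.

*Proof:* Take $T$ large. From any initial window a mark occurs within $2T$ slots. Every later cycle has length in $(A_1,A_2+h+1]$, so its own record stays in view. Since $R+h=o(T)$, the preceding cycle and its opening mark also stay in view while a record is being written.

From the second complete cycle on, the value being written is therefore constant throughout the record. Idle runs inside a record are then shorter than $2B\ell<h$, so instruction 1) does not interrupt it. The record is read without error.

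Let $u$ and $u^+$ be the errors $\ln n-\theta$ in successive cycles. The slots used for $\hat u$ are selected on the basis of the past, so their idle indicators are independent and (4.1) applies. With $y=(|u|-1)_+$ we have $|u^+|\le y+\xi$, where $\xi=|\hat u-[u]|+T^{-1/2}$ has conditional second moment at most $C/T$. For large $T$,
$$E[(u^+)^2\mid\text{past}]\le y^2+y+C/T\le u^2-\phi(u)+C/T .$$
Summing over cycles shows that
$$\text{the upper limit of the average of }E\phi(u)\text{ over cycles is at most }C/T. \tag{4.2}$$

Next we bound the expected number of forced slots in a cycle, given $u$.

*The record.* The number is at most $J\ell+JB\,\pi_c(e^u)^{\ell-1}$, by (2.2). Since $0<d\ln\pi_c/d\ln G\le2$, we have $\pi_c(e^u)\le qe^{2|u|}$. If $|u|\le1/\ell$, the number is thus at most $J(\ell+e^2/q)\le J(\ell+28)$. Otherwise it is at most $T\le\ell^2T\phi(u)$.

*Instruction 1), after age 1.* Every forced idle slot of the record is followed by a forced collision in the same field. So the $h$ idle slots that trigger the instruction must all be free. The expected number of applications is at most $T\exp(-he^u)\le Ke^{h|u|}$.

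- If $|u|\le1/h$, this is at most $eK$.
- If $1/h<|u|\le1/2$, it is at most $\sqrt{KT}\le T/h^2\le T\phi(u)$.
- If $|u|>1/2$, we use the bound $T\le4T\phi(u)$.

*Instruction 4).* It forces at most $h+1$ slots, and only if the free slots of ages $A_1+1,\dots,A_2$ contain no run of $h+1$ idle slots. With $p=\exp(-e^u)$, the mean waiting time for such a run is at most $p^{-h-1}/(1-p)$. If $|u|\le1/h$, this is at most $Ce^h$. Markov's inequality then bounds the expected number of forced slots by $C\ell h/K$. If $|u|>1/h$, we use $h+1\le T\phi(u)$.

Relative to $1/e$, a forced slot loses $1/e$ in throughput. A free slot loses at most $C\phi(u)$, by (2.2) and (2.4). The expected loss in a cycle is therefore at most
$$J(\ell+28)/e+C\ell\sqrt{\ln T}+C\ell^2T\phi(u).$$
Now use (4.2), the lower bound $A_1$ on cycle length, and $\ln B\ge\ell\lambda-1$. Uniformly in $n$ and $w$,
$$\frac1e-S_n(F,w)\le(1+o(1))\,\frac{\ell+28}{e(\ell\lambda-1)(1-2/\ell)}\cdot\frac LT .$$
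The coefficient of $L/T$ tends to $1/\kappa$ as $\ell\to\infty$. ∎

*Example 2—Recording by Coded Traffic:* Assume case b). The record now fills nearly the whole window, so it must carry traffic itself and be renewed one piece at a time.

Fix $r'\in(r,\ln2)$ and $\eta>0$. By continuity there is a measure $\mu$ with finite support in $(0,\infty)$ such that $I(\mu)>r'$ and $\int\pi_1d\mu>\Gamma(r')-\eta$. Apply the constant-composition coding theorem [2, Ch. 10] to the memoryless channel $G\mapsto\pi(G)$. It gives a constant $\beta>0$ and, for all large $m$, a code of length $m$ over the support of $\mu$ with these properties:

- there are at least $e^{r'm}$ codewords;
- the maximal error probability is at most $e^{-\beta m}$;
- the average of $\pi_1$ along each codeword is at least $\Gamma(r')-\eta$.

Choose $a\in(0,1/8)$ and $n_0$ so that
$$p^n_z(Ge^u)\le e^{\beta/2}\pi_z(G),\qquad\pi_1(Ge^u)\ge\pi_1(G)-\eta \tag{4.3}$$
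for all symbols $z$, all $n\ge n_0$, all $|u|\le4a$, and all $G$ in the support of $\mu$ or equal to $1$.

Let $b=\lceil\log_2((\ln N)/a)\rceil$. The *state* consists of a word $y\in\{0,1\}^b$ and a depth $d\in\{0,\dots,b\}$. The first $d$ bits of $y$ name a dyadic subinterval of $[0,2^ba]$, whose midpoint is $\theta$. Fix $J$ with $r(J+2)/J<r'$, and divide $y$ into $J$ consecutive pieces of nearly equal length.

Let $h=\lfloor\sqrt T\rfloor$ and $A=\lfloor T/(J+2)\rfloor$. Up to age $A$, force collisions at the ages $1,h+1,2h+1,\dots$. Beyond age $A$, force idle slots. After the first mark, every cycle has length in $(A,A+h+1]$, so the window holds the current cycle and its $J$ predecessors. The remaining slots up to age $A$ form, in order, a *test* of $h$ slots, a *header* of $O(\ln T)$ forced slots, and a *body* of $m=(1-o(1))A$ slots. For large $N$ a piece takes at most $e^{r'm}\le2^m$ values.

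Each cycle renews one piece. It reads $d$ and an index $i-1$ from the previous header, with indices taken modulo $J$. It reads piece $i-t$ from the cycle $t$ places back, for $t=1,\dots,J$. The test slots are free at the resulting $\theta$ and give $\hat u$. The state is then updated as follows.

1) If $d<b$ and bit $d+1$ lies in piece $i$, set that bit to $1$ if $\hat u>0$ and to $0$ otherwise, and increase $d$ by one. If the bit lies in another piece, make no change.

2) If $d=b$ on entry and $|\hat u|>3a$, reset $d$ to zero.

3) If $d=b$ on entry and $|\hat u|\le3a$, make no change and call the cycle *confirmed*.

The header records $i$, the new $d$, and which of the following formats is used for piece $i$.

- In an unconfirmed cycle, the piece is written in the body in binary, with forced slots.
- In a confirmed cycle with $\theta\ge\ln n_0+1$, its codeword $(G_1,\dots,G_m)$ is sent by using $x=G_te^{-\theta}$ in slot $t$ of the body.
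- In any other confirmed cycle, $y$ represents an integer bounded independently of $N$. The piece goes in the header, and the body is free at $\theta$.

*Lemma 6:* In case b), $\liminf S(T,N)\ge\Gamma(r)$.

*Proof:* Discard the first $J+2$ cycles. Thereafter the state read during a cycle is constant throughout that cycle. If the renewed piece is decoded correctly, the next cycle reads exactly the updated state.

Call a test *accurate* if $|\hat u-[u]|\le a$. In a confirmed cycle with an accurate test, $|u|\le4a$. If that cycle uses the code, then $n\ge n_0$, and (4.3) bounds the error probability by $e^{-\beta m/2}$. The other formats are read without error. Together with (4.1), this shows that in any $T^2$ consecutive cycles all tests are accurate and all renewed pieces are decoded correctly, with probability $1-o(1)$. The bound is uniform in $n$ and the past.

Consider this event. A search reaches depth $b$ within $Jb$ cycles. After a reset, $\ln n$ stays within $a$ of the current dyadic interval, by induction on $d$. That search therefore ends with $|u|\le3a/2$, and all later cycles are confirmed. Allowing for one search already in progress, at most $2Jb+1=O(T)$ of the $T^2$ cycles are unconfirmed.

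Thus an expected fraction $1-o(1)$ of the cycles are confirmed and have accurate tests. This is decided before the body is sent. By (2.2) and (4.3), the body of such a cycle has mean throughput at least $\Gamma(r')-2\eta$. Bodies occupy a fraction $1-o(1)$ of each cycle. Let $\eta\to0$ and $r'\to r$. ∎

*Proof of Proposition 1:* In case a), the integer $a$ of Lemma 1 is at least $(\ln N)^{4-o(1)}$, while $2^T\le\ln N$. Hence $S(T,N)\to0$. Part b) follows from Lemmas 2 and 6, and part c) from Lemmas 4 and 5. ∎

## V. COMPARISON WITH STOCHASTIC APPROXIMATION

The common-feedback strategy of [4, Example 1], with equal priorities, multiplies each transmission probability $f$ by $1+\epsilon\{c(Z)-\alpha A(f)\}$ in every slot. It forgets gradually, so Proposition 1 does not apply to it. Proposition 2 does apply when the stations start from equal probabilities, whatever $c$, $A$, $\alpha$, and $\epsilon$ may be. It bounds the time that a silent station running the same recursion needs to find its share.

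The following comparison is a heuristic based on the diffusion approximation of [4], and it is not used in any proof. Differences between stations decay at rate $\epsilon\alpha fA'(f)$ per slot. To make this rate at least $1/T$ for all $n\le N$, the function $\alpha A$ must vary by order $(\ln N)/(\epsilon T)$. That variation displaces the equilibrium load, and the steady-state fluctuations cost a further amount of order $\epsilon$. The worst-case loss is then of order
$$\epsilon+\Big(\frac{\ln N}{\epsilon T}\Big)^2,$$
which is at best of order $((\ln N)/T)^{2/3}$. Equation (2.1) replaces $\ln N$ by $\ln\ln N+\frac12\ln T$ and the exponent $2/3$ by $1$.

Our results are asymptotic, and the rules of Section IV rely on noiseless feedback. The parameter $T$ bounds the time the stations need to agree. After a large change in $n$, their common probability may take longer to become accurate. We have not determined the throughput in the transition region just around $T=\log_2\ln N$. Nor do we treat stations that use their own transmission histories, which can form schedules and exceed $1/e$.
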